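# Online Bellman Residual Minimization without an Approximation Floor: Almost Sure Convergence and the Optimal Sample–Memory Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

The online saddle point method for Bellman residual minimization uses a fixed set of dual features. Its convergence theorem therefore concerns a projected residual, and the resulting error does not decrease with more data. We remove this error. Our online first-order algorithm has a dual variable consisting of one scalar and one cell label, and its estimates converge almost surely to the Clarke stationary set of the true Bellman residual. It uses one next state per sample and allows any bounded Lipschitz parametrization. We also determine how much additional memory helps. For $\sigma$-Hölder problems with $m$-dimensional states, reaching stationarity $\varepsilon$ with $b$ bits takes
$$\widetilde\Theta\big(\varepsilon^{-2}+\varepsilon^{-1-m/(2\sigma)}/\sqrt b\big)$$
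transitions, for $\mathrm{polylog}(1/\varepsilon)\le b\le\varepsilon^{-2}$ and fixed parameter dimension and stationarity radius. The lower bound holds for all streaming algorithms.

## 1 Introduction

Reinforcement learning in large state spaces relies on parametrized value functions. Minimizing the mean-squared Bellman residual is a natural way to fit them, because this objective makes sense for nonlinear models and off-policy data. Its gradient, however, is a product of two conditional expectations. The usual unbiased estimator needs two next states from the same state-action pair (Baird, 1995), which a data stream on a continuous space does not supply.

The paper *Online Bellman Residue Minimization via Saddle Point Optimization* (Anonymous, n.d.) addresses this with a dual function that is linear in $p$ fixed features. Its main result, Theorem 4.3, states that a two-timescale iteration converges almost surely to the stationary set of the residual projected onto those features. The theorem gives no rate, and its limit need not be stationary for the residual itself. That paper regards the discrepancy as inherent to its approach.

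In this work we let the features move. A feature is the indicator of a small cell of state-action pairs. It is placed where a sample falls, used briefly, and then discarded. Small memory then costs waiting time, but it no longer limits accuracy.

We make three contributions. First, with one moving feature we prove almost sure convergence to stationary points of the true residual, without differentiability, completeness, or smoothness in the state. Second, for Hölder problems we give a finite-time bound for $M$ moving features that does not depend on the parameter dimension. Third, we determine the sample–memory tradeoff up to logarithmic factors. For strongly convex objectives, projected stochastic gradient descent with our estimator attains it.

**Related Work.** Batch residual minimization with an auxiliary function is analyzed by Antos et al. (2008), Farahmand et al. (2016) and Dai et al. (2018). Their guarantees assume a sufficiently rich auxiliary class or include its approximation error. Smith & Ruszczyński (2026) also use a parametric auxiliary model, for general conditional stochastic optimization. Gradient temporal-difference (TD) methods and their finite-time analyses (Maei et al., 2009; Wang & Zou, 2020; Xu & Liang, 2021) concern projected objectives.

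Closer to our goal, Zhu & Ying (2020) imitate a second next state when the dynamics take small steps. Avrachenkov et al. (2021) replay stored transitions with the same state-action pair. Lee & Yang (2026) study Clarke stationarity of the control residual for finite models with linear value functions and exact subgradients. Related quadratic functionals are studied in statistics without memory constraints (McClean et al., 2024; Aronow & Lopatto, 2026). We know of no earlier sample–memory tradeoff for the Bellman residual.

We borrow several tools. The primal update is the online-to-nonconvex conversion of Cutkosky et al. (2023), with a local gap of the kind used for constraints by Buzaglo & Kornowski (2026). Randomization over resolutions follows Rhee & Glynn (2015) and Hu et al. (2021). Our lower bound combines the reduction from testing to learning in Acharya et al. (2022) with the Fisher information bound of Barnes et al. (2020), applied on different time scales. Its closest predecessor is the streaming uniformity testing bound of Diakonikolas et al. (2019). For $K$ cells, signal size $a$ and more than $K$ samples, that bound has order $K/(a^2b)$. We need, and prove, order $K/(a^2\sqrt b)$ up to a logarithm.

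**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. We set $\langle f,g\rangle_\rho=\int fg\,d\rho$, also for vector-valued $g$. Positive constants $c,C$ may change from line to line.

## 2 The Bellman Residual and Its Stationary Points

Consider a Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$, and value functions $Q_\theta$ with $\theta\in\mathbb R^d$. A transition is $z=(s,a,s')$, where $(s,a)\sim\rho$ and $s'\sim P(\cdot\,|\,s,a)$. Define
$$D_\theta(z)=Q_\theta(s,a)-r(s,a)-\gamma\max_{a'}Q_\theta(s',a'),\qquad \delta_\theta(s,a)=\mathbb E[D_\theta(z)\,|\,s,a].$$
We minimize $J(\theta)=\frac12\|\delta_\theta\|_\rho^2$ over the centered ball $\Theta$ of radius $R\ge1$. Let $\Theta^+$ be the centered ball of radius $R+3$. Our target is
$$\mathcal K^*=\{\theta\in\Theta:\ 0\in\partial J(\theta)+N_\Theta(\theta)\},$$
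where $\partial$ is the Clarke subdifferential and $N_\Theta$ is the normal cone.

A generalized derivative is needed even for smooth $Q_\theta$. Take one state, $r=0$, action values $(-1,\sin\theta,-\sin\theta)$, and data from the first action. Then $J=\frac12(1+\gamma|\sin\theta|)^2$, and neither greedy choice gives a zero derivative at the minimizer.

For finite-time statements, let $\eta\in(0,1]$. The Goldstein subdifferential $\partial_{2\eta}F(\theta)$ is the convex hull of the sets $\partial F(y)$ with $\|y-\theta\|\le2\eta$. Put
$$U_\eta(\theta)=\{u:\|u\|\le1,\ \theta+\eta u\in\Theta\},\qquad \operatorname{gap}_\eta(\theta;F)=\min_{g\in\partial_{2\eta}F(\theta)}\ \max_{u\in U_\eta(\theta)}\langle-g,u\rangle .$$
At distance at least $\eta$ from the boundary, this is the usual measure $\operatorname{dist}(0,\partial_{2\eta}F(\theta))$. We omit $F$ when $F=J$.

## 3 A Primal-Dual Method with Moving Features

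**Assumption 3.1.** The action set is finite, $|r|\le R_{\max}$, and the transitions are i.i.d. On $\Theta^+$, the measurable functions $Q_\theta$ are bounded by $Q_{\max}$ and are $G_{\max}$-Lipschitz in $\theta$. We are given nested finite partitions $\mathcal P_0,\mathcal P_1,\dots$ that generate the $\sigma$-field of $\mathcal S\times\mathcal A$.

Such partitions exist on every standard Borel space and do not depend on $P$ or $\rho$. The sampled error $D_\theta$ is bounded by $B=R_{\max}+2Q_{\max}$ and is $G$-Lipschitz with $G=2G_{\max}$. We set gradients to zero where they do not exist.

Fixed features can miss the residual entirely. Let $\mathcal S=[0,1]$, with one action, zero reward and independent uniform states. Given any $p$ features, choose a bounded $\psi\ne0$ orthogonal to them and to the constants, and let $Q_\theta=\psi\sin\theta$. The projected residual vanishes identically, so the limit set in Theorem 4.3 of Anonymous (n.d.) is all of $\Theta$. Yet $J=\frac12\|\psi\|_\rho^2\sin^2\theta$.

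**One moving feature.** The *level-$j$ oracle* at $\theta$ reads a transition $z$. It stores the scalar $\omega=D_\theta(z)$ and the cell of $\mathcal P_j$ containing its state-action pair. It then waits for the next transition $\tilde z$ that starts in this cell and returns
$$g=\omega\,\nabla D_\theta(\tilde z).\tag{3.1}$$
The following routine uses an oracle to update the primal variable.

---

**Algorithm 1** One Epoch of Online Residual Minimization

**Input:** $\theta\in\Theta$, an oracle, and parameters $\eta,n,L,V$.

Draw $n'$ uniformly from $\{0,\dots,n-1\}$ and run the following block $n'$ times.

1. Set $U\leftarrow U_\eta(\theta)$ and $u\leftarrow0$.
2. Repeat $L$ times:
   - Draw $\xi$ uniformly from $[0,1]$ and $\zeta$ uniformly from the unit ball.
   - Obtain $g$ from the oracle at $y=\theta+\xi\eta u/L+\eta\zeta$.
   - Set $\theta\leftarrow\theta+\eta u/L$, and then $u\leftarrow\operatorname{proj}_U(u-g/\sqrt{VL})$.

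**Output:** $\theta$.

---

Epochs run consecutively, each starting from the previous output. The estimate reported at any time is the output $\theta_\ell$ of the last completed epoch $\ell$.

**Several moving features.** To obtain rates, let $\mathcal S=[0,1]^m$, and let $\mathcal P_j$ split pairs by action and by dyadic cubes of side $2^{-j}$. Given $\sigma\in(0,1]$, an accuracy $\varepsilon\le1/2$ and a budget of $M$ slots, put
$$K_j=|\mathcal A|2^{mj},\quad h_j=2^{-\sigma j},\quad M_j=\min\{M,K_j\},\quad N_j=\lceil h_j^{-2}M_j^{-1/2}\rceil .$$
Define waiting times $\tau_{j,i}=2^iK_jN_j$ for $i\ge0$, and $\tau_{j,-1}=0$. A *round of type $(j,i)$* at $\theta$ has three steps.

1. Read $M_j$ transitions. Slot $k$ stores the cell $C_k\in\mathcal P_j$ of the $k$-th one.
2. Run four phases, each on $\tau_{j,i}$ fresh transitions. Slot $k$ watches $C_k$ in phases 1 and 3, and the parent of $C_k$ in phases 2 and 4. Each transition goes to the first slot, if any, that watches its cell and has received fewer than $N_j$ transitions in this phase. Let $\omega_k$ be the slot's average of $D_\theta$ in phase 1 minus that in phase 2. Let $A_k$ be its average of $\nabla D_\theta$ in phase 3 minus that in phase 4. For $j=0$, omit phases 2 and 4 and subtract nothing.
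3. Let $T_k$ be the largest, over the phases, of the position at which slot $k$ received its $N_j$-th transition. Set $T_k=\infty$ if the slot was not filled in some phase. Return
$$Z_{j,i}=\frac1{M_j}\sum_{k=1}^{M_j}\mathbf 1\{\tau_{j,i-1}<T_k\le\tau_{j,i}\}\,\omega_kA_k .$$

Let $j_*=\lceil\log_2(1/\varepsilon)/(2\sigma)\rceil$, $i_*=\lceil\log_2(1/\varepsilon)\rceil$ and $\Lambda=(j_*+1)(i_*+1)$. The *multilevel oracle* selects each type with $0\le j\le j_*$ and $0\le i\le i_*$ with probability $1/(\Lambda\tau_{j,i})$, and returns $g=\Lambda\tau_{j,i}Z_{j,i}$. With the remaining probability it returns zero.

This oracle stores $O(Md)$ numbers and evaluates at most one TD error or gradient per transition. The index $i$ prevents rarely visited cells from delaying every round, so no lower bound on cell probabilities is needed.

## 4 Theoretical Results

Our first result removes the approximation floor.

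**Theorem 4.1.** Under Assumption 3.1, run epoch $\ell$ with the level-$\ell$ oracle, $\eta=2^{-\ell}$, $n=L=4^\ell$ and $V=B^2G^2$. Almost surely, every epoch terminates and $\operatorname{dist}(\theta_\ell,\mathcal K^*)\to0$.

The theorem covers the hard maximum and ReLU networks, and it needs no condition on the critical values of $J$. It concerns the reported estimates; we make no claim about every iterate inside an epoch. For rates we assume regularity in the state.

**Assumption 4.2.** We have $\mathcal S=[0,1]^m$ and $\sigma\in(0,1]$. For all $s,\tilde s,a$, the function $\theta\mapsto\delta_\theta(s,a)-\delta_\theta(\tilde s,a)$ has supremum norm and Lipschitz constant at most $H\|s-\tilde s\|_\infty^\sigma$ on $\Theta^+$.

This holds if $r$, $Q_\theta$ and $\nabla_\theta Q_\theta$ are uniformly $\sigma$-Hölder in $s$, and $P$ is $\sigma$-Hölder in total variation. The distribution $\rho$ remains arbitrary and unknown. Define
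$$\mathcal N(\varepsilon,M)=\varepsilon^{-2}+\frac{\varepsilon^{-1-m/(2\sigma)}}{\sqrt M}.$$

**Theorem 4.3.** Let Assumptions 3.1 and 4.2 hold, and let $1\le M\le\varepsilon^{-2}$. Run one epoch with the multilevel oracle and
$$V=C\varepsilon^2\mathcal N(\varepsilon,M)\log^3(1/\varepsilon),\qquad n=\lceil1/(\eta\varepsilon)\rceil,\qquad L=\lceil V/\varepsilon^2\rceil .$$
The output satisfies $\mathbb E\operatorname{gap}_\eta(\theta)\le C\varepsilon$. The expected number of transitions is at most $C(\eta\varepsilon)^{-1}\mathcal N(\varepsilon,M)\log^3(1/\varepsilon)$. The constants depend only on $B,G,H,\sigma,m,|\mathcal A|$.

If epoch $\ell$ uses $M=1$, $\varepsilon=2^{-\ell}$ and $\eta=1/\ell$, then almost surely $\operatorname{dist}(\theta_\ell,\mathcal K^*)\to0$, and the estimate reported after $t$ transitions satisfies
$$\operatorname{gap}_{1/\ell}(\theta_\ell)\le t^{-1/\nu+o(1)},\qquad \nu=\max\{3,\ 2+m/(2\sigma)\}.$$

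We next show that $\mathcal N$ is the intrinsic cost of limited memory. A *$b$-bit learner* knows $r$ and the family $Q_\theta$, and it keeps a state in $\{0,1\}^b$. Each new state is an arbitrary function of the old state, the current transition, the time, and a random seed independent of the data. The output is a function of the final state and the seed.

Fix $d,R,\gamma,\eta$ and the constants in the two assumptions. Let $t^*(\varepsilon,b)$ be the least $t$ with the following property: for every $(r,Q)$, some $b$-bit learner reads $t$ transitions and achieves $\operatorname{gap}_\eta\le\varepsilon$ with probability at least $3/4$ for every admissible $(P,\rho)$.

**Theorem 4.4.** For all sufficiently small $\varepsilon$ and all $C\log^{2d+1}(1/\varepsilon)\le b\le\varepsilon^{-2}$,
$$\frac{c\,\mathcal N(\varepsilon,b)}{\log(1/\varepsilon)}\ \le\ t^*(\varepsilon,b)\ \le\ C\,\mathcal N(\varepsilon,b)\log^4(1/\varepsilon).$$
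The lower bound holds for all $1\le b\le\varepsilon^{-2}$, even if $\rho$ must be the stationary distribution of the behavior policy.

Thus, up to logarithms, polylogarithmic memory gives the parametric rate exactly when $m\le2\sigma$. For $m>2\sigma$ it gives error $t^{-2\sigma/(2\sigma+m)}$. This is the square of the classical $L^2$ rate for estimating a Hölder regression function with unlimited memory (Stone, 1982). By comparison, the stationarity bound in Anonymous (n.d.) is linear in the $L^2$ error of the dual function.

The learner attaining the upper bound is not a descent method, and its constants may be exponential in $d$ or worse. Theorem 4.3 avoids that dependence at the price of a factor $1/(\eta\varepsilon)$. Under strong convexity neither price is paid.

**Theorem 4.5.** In the setting of Theorem 4.3, suppose that $D_\theta$ is differentiable in $\theta$ and that $J$ is $\lambda$-strongly convex on $\Theta$, with minimizer $\theta^*$. Let $g_k$ come from the multilevel oracle at $\theta^k$, and set
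$$\theta^{k+1}=\operatorname{proj}_\Theta\Big(\theta^k-\frac{2g_k}{\lambda(k+2)}\Big),\qquad k\ge0 .$$
For $k=\lceil V/\varepsilon^2\rceil$ we have $\mathbb E\|\theta^k-\theta^*\|^2\le C\varepsilon^2/\lambda^2$, using at most $C\mathcal N(\varepsilon,M)\log^3(1/\varepsilon)$ transitions in expectation.

Conversely, consider $d=1$, linear $Q_\theta$ and a suitable fixed $\lambda>0$. For small $\varepsilon$ and $1\le b\le\varepsilon^{-2}$, a $b$-bit learner that locates $\theta^*$ within $\varepsilon$ with probability $3/4$ on every such instance needs $c\,\mathcal N(\varepsilon,b)/\log(1/\varepsilon)$ transitions.

## 5 Conclusion

One moving dual feature suffices for almost sure convergence to stationary points of the true Bellman residual. For Hölder problems, more memory reduces the nonparametric part of the sample complexity by its square root, and this is optimal in the range studied. We leave open the case $\sigma>1$, and whether dimension-free methods need the extra factor in Theorem 4.3.

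## References

Acharya, Canonne, Liu, Sun, and Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.

Anonymous. Online Bellman residue minimization via saddle point optimization. Manuscript, n.d.

Antos, Szepesvári, and Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

Aronow and Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

Avrachenkov, Borkar, Dolhare, and Patil. Full gradient DQN reinforcement learning: A provably convergent scheme. arXiv:2103.05981, 2021.

Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

Barnes, Han, and Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Buzaglo and Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

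Cutkosky, Mehta, and Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

Diakonikolas, Gouleakis, Kane, and Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

Farahmand, Ghavamzadeh, Szepesvári, and Mannor. Regularized policy iteration with nonparametric function spaces. *JMLR*, 2016.

Hu, Chen, and He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

Lee and Yang. Bellman residual minimization for control: Geometry, stationarity, and convergence. arXiv:2601.18840, 2026.

Maei et al. Convergent temporal-difference learning with arbitrary smooth function approximation. *NeurIPS*, 2009.

McClean, Balakrishnan, Kennedy, and Wasserman. Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175, 2024.

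Rhee and Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Smith and Ruszczyński. Convergence rate of a functional learning method for conditional stochastic optimization. arXiv:2603.13048, 2026.

Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

Wang and Zou. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. *UAI*, 2020.

Xu and Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. *AISTATS*, 2021.

Zhu and Ying. Borrowing from the future: An attempt to address double sampling. *MSML*, 2020.

## A Policy Evaluation and Soft Q-Learning

The upper bounds use the form of $D_\theta$ only through its boundedness and Lipschitz continuity. They therefore remain valid when the maximum is replaced by an average under a target policy, or by a log-sum-exp with $B$ enlarged accordingly. In particular, Theorem 4.5 covers linear policy evaluation with a nonsingular Hessian.

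## B Proofs of the Main Results

Call an interior point $\theta$ of $\Theta^+$ *regular* if $D_\cdot(z)$ is differentiable there for almost every $z$. By the theorems of Rademacher and Fubini, almost every point is regular. At a regular point, dominated convergence gives $\nabla\delta_\theta=\mathbb E[\nabla D_\theta\,|\,s,a]$ and $\nabla J=\langle\delta_\theta,\nabla\delta_\theta\rangle_\rho$. Queries of Algorithm 1 have conditional densities, so they are almost surely regular.

Each oracle call begins at a stopping time and therefore sees a fresh i.i.d. stream. We write $\Pi_j$ for conditional expectation given $\mathcal P_j$ under $\rho$.

**Lemma B.1.** Let $F:\Theta^+\to[0,B^2/2]$ be Lipschitz. Suppose that at almost every query $y$ the oracle satisfies $\mathbb E\|g\|^2\le V$ and $\|\mathbb Eg-\nabla F(y)\|\le\beta$. From any starting point, the output of Algorithm 1 satisfies
$$\mathbb E\operatorname{gap}_\eta(\theta;F)\le\frac{B^2}{2\eta n}+2\sqrt{V/L}+2\beta .$$

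*Proof.* Imagine running all $n$ blocks. Consider one that starts at $\theta$ and ends at $\theta'$, with directions $u_l$, queries $y_l$ and responses $g_l$. Since $U$ is convex and contains zero, its iterates stay in $\theta+\eta U\subseteq\Theta$. Hence $\|y_l-\theta\|\le2\eta$.

Let $f_l$ be the conditional mean of $\nabla F(y_l)$ given the history before step $l$. Then $f_l\in\partial_{2\eta}F(\theta)$, and the same holds for the block average $\bar f$. Put $F_\eta(x)=\mathbb EF(x+\eta\zeta)$. Integration along each step gives
$$F_\eta(\theta')-F_\eta(\theta)=\frac\eta L\sum_l\langle f_l,u_l\rangle .$$

Let $\alpha=1/\sqrt{VL}$. Nonexpansiveness of the projection gives, for all $u\in U$,
$$\sum_l\langle g_l,u_l-u\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_l\|g_l\|^2 .$$
The right side has mean at most $\sqrt{VL}$. Orthogonality of martingale differences gives $\mathbb E\|\bar g-\bar f\|\le\beta+\sqrt{V/L}$. Also $|\mathbb E\langle g_l-f_l,u_l\rangle|\le\beta$. Since $g\mapsto\max_{u\in U}\langle-g,u\rangle$ is 1-Lipschitz, we obtain
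$$\mathbb E[F_\eta(\theta')-F_\eta(\theta)]/\eta\le-\mathbb E\operatorname{gap}_\eta(\theta;F)+2\sqrt{V/L}+2\beta .$$
Sum over the blocks. The output is the starting point of a uniformly chosen block, which proves the claim. ∎

### B.1 Proof of Theorem 4.1

**Step 1. A fixed level.** Let $J_j=\frac12\|\Pi_j\delta_\theta\|_\rho^2$. Given their common cell, the two transitions in (3.1) are independent, and each has the transition law conditioned on that cell. At regular points, therefore,
$$\mathbb Eg=\langle\Pi_j\delta_\theta,\Pi_j\nabla\delta_\theta\rangle_\rho=\nabla J_j(\theta),\qquad\|g\|\le BG .$$
The mean waiting time equals the number of cells of positive mass, so every epoch terminates. Lemma B.1 gives $\mathbb E\operatorname{gap}_{2^{-\ell}}(\theta_\ell;J_\ell)\le C2^{-\ell}$. These bounds are summable, so the gaps tend to zero almost surely.

**Step 2. Removing the projection.** The continuous functions $\theta\mapsto\|\delta_\theta-\Pi_j\delta_\theta\|_\rho$ decrease to zero by martingale convergence. By Dini's theorem, their suprema $e_j$ over $\Theta^+$ tend to zero. The difference $J-J_j=\frac12\|\delta_\theta-\Pi_j\delta_\theta\|_\rho^2$ is $Ge_j$-Lipschitz. The Clarke sum rule now gives
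$$\operatorname{gap}_{2^{-\ell}}(\theta_\ell)\le\operatorname{gap}_{2^{-\ell}}(\theta_\ell;J_\ell)+Ge_\ell\to0 .$$

**Step 3. Limit points.** Let $g_\ell$ attain the minimum defining the left side. Take any subsequence along which $(\theta_\ell,g_\ell)\to(\theta^*,g)$. Since $\partial J$ is upper semicontinuous with compact convex values, $g\in\partial J(\theta^*)$.

For $\theta'\in\Theta$, the direction $(\theta'-\theta_\ell)/(2R)$ belongs to $U_{2^{-\ell}}(\theta_\ell)$. Passing to the limit gives $\langle-g,\theta'-\theta^*\rangle\le0$. Thus $\theta^*\in\mathcal K^*$, and compactness completes the proof. ∎

### B.2 Proof of Theorem 4.3

A round of type $(j,i)$ reads at most $5\tau_{j,i}$ transitions, so a call reads at most five on average. We show that at every regular point
$$\|\mathbb Eg-\nabla J\|\le C\varepsilon,\qquad\mathbb E\|g\|^2\le V.\tag{B.1}$$

Put $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. The two assumptions give, almost everywhere,
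$$|\Delta_j\delta_\theta|+\|\Delta_j\nabla\delta_\theta\|+|\delta_\theta-\Pi_j\delta_\theta|+\|\nabla\delta_\theta-\Pi_j\nabla\delta_\theta\|\le Ch_j.\tag{B.2}$$
For the analysis, extend each phase to an infinite independent stream. This does not change $Z_{j,i}$, and it makes the law of $(T_k,\omega_k,A_k)$ independent of $i$.

**Step 1. Waiting times.** Suppose that slot $k$ watches a cell of mass $p$ in some phase. Given this cell, the expected number of slots watching it is at most $1+M_jp$. The slot is thus filled after at most $N_j(1/p+M_j)$ transitions on average. The cell is drawn according to $\rho$, so $\mathbb E[1/p]\le K_j$. Summing over the phases gives
$$\mathbb ET_k\le4N_j(K_j+M_j)\le8K_jN_j.\tag{B.3}$$

**Step 2. Bias.** Let $\mathcal G$ record the cells $C_k$ and the cell of every later transition, at the level used in its phase. It determines the assignments to slots and all the $T_k$. No transition is assigned twice, so the variables $\omega_k,A_k$ are all independent given $\mathcal G$. Their conditional means are the values of $\Delta_j\delta_\theta$ and $\Delta_j\nabla\delta_\theta$ on $C_k$.

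By (B.3), $\mathbb P(T_k>\tau_{j,i_*})\le8\varepsilon$. Together with (B.2), this yields
$$\Big\|\sum_{i=0}^{i_*}\mathbb EZ_{j,i}-\langle\Delta_j\delta_\theta,\Delta_j\nabla\delta_\theta\rangle_\rho\Big\|\le C\varepsilon h_j^2 .$$
The $\Delta_j$ are mutually orthogonal projections, so
$$\nabla J-\sum_{j=0}^{j_*}\langle\Delta_j\delta_\theta,\Delta_j\nabla\delta_\theta\rangle_\rho=\langle\delta_\theta-\Pi_{j_*}\delta_\theta,\nabla\delta_\theta-\Pi_{j_*}\nabla\delta_\theta\rangle_\rho .$$
This has norm at most $Ch_{j_*}^2\le C\varepsilon$. Since $\sum_jh_j^2\le C$, the first part of (B.1) follows.

**Step 3. Second moment.** Given $\mathcal G$, the second moments of $\omega_k$ and $A_k$ are at most $C(h_j^2+1/N_j)\le Ch_j^2\sqrt{M_j}$. Let $\phi_i\in[0,1]$ be the fraction of slots with $\tau_{j,i-1}<T_k\le\tau_{j,i}$. Splitting into squared mean and variance gives
$$\mathbb E[\|Z_{j,i}\|^2\,|\,\mathcal G]\le Ch_j^4\phi_i^2+\frac{\phi_i}{M_j}\,Ch_j^4M_j\le Ch_j^4\phi_i .$$
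On the $i$-th window we have $\tau_{j,i}\le\tau_{j,0}+2T_k$. Hence (B.3) gives $\sum_i\tau_{j,i}\mathbb E\phi_i\le17K_jN_j$, and
$$\mathbb E\|g\|^2=\Lambda\sum_{j,i}\tau_{j,i}\mathbb E\|Z_{j,i}\|^2\le C\Lambda\sum_{j=0}^{j_*}K_jN_jh_j^4 .$$
By the definitions of $N_j$ and $M_j$,
$$K_jN_jh_j^4\le K_jh_j^4+\frac{K_jh_j^2}{\sqrt M}+\sqrt{K_j}\,h_j^2\le1+2K_jh_j^4+\frac{K_jh_j^2}{\sqrt M}.$$
Each term is geometric in $j$, so it is largest at $j=0$ or $j=j_*$. The right side is therefore at most
$$C\big(1+\varepsilon^{2-m/(2\sigma)}+\varepsilon^{1-m/(2\sigma)}/\sqrt M\big)\le C\varepsilon^2\mathcal N(\varepsilon,M),$$
where we used $M\le\varepsilon^{-2}$. Since $\Lambda(j_*+1)\le C\log^3(1/\varepsilon)$, this proves (B.1).

**Step 4. Convergence.** Lemma B.1 with $F=J$ gives the bound on the gap. An epoch makes at most $nL$ calls, which gives the bound on transitions.

For the almost sure statement, apply Markov's inequality and the Borel–Cantelli lemma. Eventually, epoch $\ell$ has gap at most $\ell^22^{-\ell}$ and reads at most $\ell^C2^{\nu\ell}$ transitions. While $\theta_\ell$ is reported we thus have $t\le2^{\nu\ell+o(\ell)}$, which gives the rate. Step 3 of §B.1 gives convergence to $\mathcal K^*$. ∎

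### B.3 Proof of Theorem 4.4

**Step 1. The upper bound.** Let $\kappa$ be a probability density supported in the ball of radius $\eta$, formed as a product of rescaled bumps $\exp(-1/(1-x^2))\mathbf 1\{|x|<1\}$. Expand it in a Fourier series $\kappa=\sum_{q\in\mathbb Z^d}\kappa_qe_q$ on the cube $[-2R-1,2R+1]^d$, where the $e_q$ are complex exponentials. The bump is of Gevrey class two, so $|\kappa_q|\le C\exp(-c\|q\|_\infty^{1/2})$.

Let $y$ be uniform on the ball $\Omega$ of radius $R+1$. For $\theta\in\Theta$, define
$$\Phi(\theta)=\int\nabla J(x)\kappa(\theta-x)\,dx=|\Omega|\sum_q\kappa_qe_q(\theta)\,\mathbb E[\nabla J(y)e_q(-y)].$$
This vector belongs to $\partial_{2\eta}J(\theta)$. Keeping only the terms with $\|q\|_\infty\le C\log^2(1/\varepsilon)$ changes it by at most $\varepsilon$.

Call the multilevel oracle at $\lceil V/\varepsilon^2\rceil$ independent copies of $y$. Estimate each retained expectation by the average of $g\,e_q(-y)$. By (B.1), each estimate has mean error at most $C\varepsilon$. Since $\sum_q|\kappa_q|<\infty$, the resulting real continuous field satisfies $\mathbb E\sup_\Theta\|\widehat\Phi-\Phi\|\le C\varepsilon$.

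Output a fixed point $\hat\theta$ of $\theta\mapsto\operatorname{proj}_\Theta(\theta-\widehat\Phi(\theta))$, which exists by Brouwer's theorem. Then $\langle-\widehat\Phi(\hat\theta),u\rangle\le0$ for all $u\in U_\eta(\hat\theta)$, so $\operatorname{gap}_\eta(\hat\theta)\le\sup_\Theta\|\widehat\Phi-\Phi\|$. Abort after $50\lceil V/\varepsilon^2\rceil$ transitions. Two applications of Markov's inequality give gap at most $C\varepsilon$ with probability at least $4/5$.

It remains to count bits. The query points and round types come from the seed. Assignments to slots depend only on cell labels. All other stored quantities are sums and products involving polynomially many terms of polynomial size in $1/\varepsilon$. Rounding them to $C\log(1/\varepsilon)$ bits adds error at most $\varepsilon$. The memory is thus at most $C(M+\log^{2d}(1/\varepsilon))\log(1/\varepsilon)$ bits. Take $M=\lfloor cb/\log(1/\varepsilon)\rfloor$ and rescale $\varepsilon$ by a constant.

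**Step 2. Hard instances.** Nothing in these instances depends on the action, and the behavior policy always plays the same one. Let $\mathcal S_0=[0,1/2]^m$, and fix four points $p_1^\pm,p_2^\pm\in\mathcal S\setminus\mathcal S_0$. Choose Lipschitz functions $\psi_1,\psi_2$ that vanish on $\mathcal S_0$ and satisfy $\psi_i(p_l^\pm)=\pm\mathbf 1\{i=l\}$. Choose a Lipschitz $\chi:\mathcal S\to[0,1]$ equal to one on $\mathcal S_0$ and zero at the four points.

Let $P_0$ be uniform on $K$ known sites in $\mathcal S_0$. Let $f:\mathcal S\to[-1,1]$ be unknown, with $\sigma$-Hölder constant at most $C$. From $s$, the process moves

- to $p_1^\pm$ with probability $\chi(s)(1\pm f(s))/4$;
- to each of $p_2^\pm$ with probability $\chi(s)/4$;
- to a draw from $P_0$ otherwise.

The stationary distribution is $\rho=(P_0+P_0P)/2$. Write $\mathcal E=\int f^2dP_0$. For $r=0$ and $Q_\theta=q_1(\theta)\psi_1+q_2(\theta)\psi_2$, direct computation gives
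$$\delta_\theta=Q_\theta-\tfrac\gamma2q_1\chi f,\qquad J=\tfrac18\big[(1+\gamma^2\mathcal E/2)q_1^2+q_2^2\big].$$

Given a threshold $\mathcal E_0\in[0,1]$, set
$$\vartheta=\frac\pi4+\frac{\theta_{(1)}}{2(R+3)},\qquad q_1=c_0\sin\vartheta,\qquad q_2=c_0\sqrt{1+\gamma^2\mathcal E_0/2}\,\cos\vartheta,$$
where $\theta_{(1)}$ is the first coordinate. Both assumptions hold for a small constant $c_0>0$. With $\mathbf e$ the first coordinate vector,
$$\nabla J=c\,(\mathcal E-\mathcal E_0)\sin(2\vartheta)\,\mathbf e,\qquad\sin(2\vartheta)\ge1/2\ \text{ on }\Theta^+ .$$

Suppose that $\mathcal E-\mathcal E_0\ge C_1\varepsilon$ for a large constant $C_1$. The direction $(-R\mathbf e-\theta)/(2R)$ shows that $\operatorname{gap}_\eta(\theta)>\varepsilon$ whenever $\theta_{(1)}\ge0$. The opposite sign is symmetric. Hence a successful learner determines the sign of $\mathcal E-\mathcal E_0$ whenever $|\mathcal E-\mathcal E_0|\ge C_1\varepsilon$.

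One transition can be simulated from the seed and one pair $(X,Y)$, where $X\sim P_0$ and $Y\in\{\pm1\}$ has conditional mean $f(X)$. Let $p$ be $p_1^Y$ with probability $1/2$, and a uniform choice of $p_2^\pm$ otherwise. With equal probabilities, return $X\to p$ or $p\to X'$, where $X'\sim P_0$ is fresh. This uses no additional memory.

**Step 3. Two testing problems.** First take $f\equiv1/2\pm2C_1\varepsilon$ and $\mathcal E_0=1/4$. The divergence per pair is $O(\varepsilon^2)$, so Pinsker's inequality gives $t\ge c\varepsilon^{-2}$.

Next let $k=\lfloor(32C_1\varepsilon)^{-1/(2\sigma)}\rfloor$, $K=k^m$ and $a=k^{-\sigma}/2$. Then $8C_1\varepsilon\le a^2\le C\varepsilon$. Place the sites $x_i$ on a grid of spacing $1/(2k)$, and let
$$f(s)=a\sum_{i=1}^Kv_i\,(1-4k\|s-x_i\|_\infty)_+,\qquad v\in[-1,1]^K .$$
These functions have uniformly bounded $\sigma$-Hölder constants. Set $\mathcal E_0=a^2/8$. If $v=0$, then $\mathcal E=0$. If $v$ is uniform on the cube, then $\mathcal E\ge a^2/4$ with probability tending to one as $\varepsilon\to0$.

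For small $\varepsilon$, a successful learner therefore distinguishes these two cases with total variation at least $2/5$, and it does so for some fixed seed. Pinsker's inequality and Lemma C.1 below give
$$\frac tK\Big(1+\frac tK\Big)\ge\frac c{\varepsilon^2b\log(1/\varepsilon)} .$$
Either $t/K$ or $(t/K)^2$ is at least half the right side. Since $\varepsilon^2b\le1$, both cases imply $t\ge cK/(\varepsilon\sqrt b\log(1/\varepsilon))$. Finally $K\ge c\varepsilon^{-m/(2\sigma)}$. The two testing bounds together prove the theorem. ∎

### B.4 Proof of Theorem 4.5

Every point of $\Theta$ is regular, so (B.1) applies with bias $\beta=C\varepsilon$. Let $E_k=\mathbb E\|\theta^k-\theta^*\|^2$ and $\alpha_k=2/(\lambda(k+2))$. Strong convexity gives $\langle\nabla J(\theta),\theta-\theta^*\rangle\ge\lambda\|\theta-\theta^*\|^2$. Expanding the square and using Young's inequality yields
$$E_{k+1}\le(1-\lambda\alpha_k)E_k+\alpha_k\beta^2/\lambda+\alpha_k^2V .$$
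Subtract $\beta^2/\lambda^2$, multiply by $(k+1)(k+2)$ and sum. For $k\ge1$ this gives $E_k\le\lambda^{-2}(\beta^2+4V/(k+1))$, which proves the upper bound.

For the converse, use the processes of §B.3 with $Q_\theta=c_0\theta\psi_1$ and $r=c_0\psi_1$. Then
$$J=\frac{c_0^2}8\big[(\theta-1)^2+\gamma^2\mathcal E\theta^2/2\big],\qquad\theta^*=\frac1{1+\gamma^2\mathcal E/2},$$
and we may take $\lambda=c_0^2/4$. Locating $\theta^*$ within $\varepsilon$ determines $\mathcal E$ within $C\varepsilon$. Step 3 of §B.3 now applies. ∎

## C A Memory Bound for Testing

**Lemma C.1.** Let $0<a\le1/2$. Given $v\in[-1,1]^K$, let the pairs $(I_u,Y_u)$ be i.i.d., with $I_u$ uniform on $\{1,\dots,K\}$, $Y_u\in\{\pm1\}$ and $\mathbb E[Y_u\,|\,I_u]=av_{I_u}$. Let $S_0$ be fixed, and let $S_u=F_u(S_{u-1},I_u,Y_u)\in\{0,1\}^b$ for arbitrary maps $F_u$. Write $\mu_t$ for the law of $S_t$ when $v$ is uniform on the cube, and $\mu_t^0$ for its law when $v=0$. Then
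$$\mathrm{KL}(\mu_t\,\|\,\mu_t^0)\le2a^4b\,(2+\log K)\,\frac tK\Big(1+\frac tK\Big).$$

*Proof.* We bound the divergence one sample at a time, and the information about $v$ one block of $K$ samples at a time. Expectations refer to uniform $v$.

**Step 1. Single samples.** Given $S_u$, the next index is uniform. Given also that this index is $i$, the next sign has mean $a\,\mathbb E[v_i\,|\,S_u]$. Data processing, the chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mu_{u+1}\|\mu_{u+1}^0)\le\mathrm{KL}(\mu_u\|\mu_u^0)+\frac{a^2}K\,\mathbb E\big\|\mathbb E[v\,|\,S_u]\big\|^2.\tag{C.1}$$

**Step 2. Reduction to Fisher information.** Split the first $u$ samples into $\lceil u/K\rceil$ consecutive blocks of length at most $K$. Let $W=(W_l)$ list the states at the ends of the blocks, and let $I=(I_1,\dots,I_u)$, which is independent of $v$. The likelihood $p(w\,|\,v,I)$ is a polynomial in $v$, and its support does not depend on $v$.

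Integration by parts gives $\mathbb E[v_i\varphi(v)]=\mathbb E[\frac12(1-v_i^2)\partial_i\varphi(v)]$ for smooth $\varphi$. Applied to the likelihood, this reads
$$\mathbb E[v_i\,|\,W,I]=\mathbb E\big[\tfrac12(1-v_i^2)\,\partial_i\log p(W\,|\,v,I)\,\big|\,W,I\big].$$
Since $W$ includes $S_u$, Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[v\,|\,S_u]\big\|^2\le\frac14\,\mathbb E\|\nabla_v\log p(W\,|\,v,I)\|^2=\frac14\sum_l\mathbb E\|\nabla_v\log p(W_l\,|\,W_{<l},v,I)\|^2.\tag{C.2}$$
The equality holds because the conditional scores are martingale differences.

**Step 3. Single blocks.** Condition on $v$, $I$ and $W_{<l}$. Let $N$ be the largest multiplicity of an index in block $l$. The score $\Sigma$ of the signs in this block has coordinates
$$\Sigma_i=\sum_{n\text{ in block }l:\ I_n=i}\frac{aY_n}{1+av_iY_n}.$$
The score of $W_l$ is $\mathbb E[\Sigma\,|\,W_l]$. The summands above are independent, centered and bounded by $2a$. For every unit vector $x$ and $\xi>0$, Hoeffding's lemma gives $\mathbb Ee^{\xi\langle x,\Sigma\rangle}\le e^{2\xi^2a^2N}$.

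If $\{W_l=w\}$ has probability $p_w>0$, Jensen's inequality then gives
$$\xi\,\langle x,\mathbb E[\Sigma\,|\,W_l=w]\rangle\le\log(1/p_w)+2\xi^2a^2N .$$
Optimizing over $x$ and $\xi$ yields $\|\mathbb E[\Sigma\,|\,W_l=w]\|^2\le8a^2N\log(1/p_w)$. The entropy of $W_l$ is at most $b$, so the conditional second moment of its score is at most $8a^2Nb$.

Each multiplicity is binomial with mean at most one. Hence $\mathbb Ee^N\le Ke^{e-1}$ and $\mathbb EN\le2+\log K$. By (C.2),
$$\mathbb E\big\|\mathbb E[v\,|\,S_u]\big\|^2\le2a^2b\,(2+\log K)\lceil u/K\rceil .$$
Substituting this into (C.1) and summing over $u<t$ proves the lemma. ∎
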